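# A COMPARISON PRINCIPLE FOR NONCONVEX HAMILTON-JACOBI EQUATIONS ON SPACES OF PROBABILITY MEASURES OVER NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order Hamilton-Jacobi equations are studied on the space of probability measures over a finite network. The Hamiltonian may jump from edge to edge. On each edge it is continuous and asymptotic to a positive multiple of a power of the slope, with no convexity or Lipschitz assumption. The vertices carry Kirchhoff or flux-limited conditions, written with Godunov fluxes. We prove a comparison principle for semicontinuous viscosity solutions, tested by squared Wasserstein distances along optimal plans. The analogous statement for $N$ particles, with piecewise smooth test functions, is false for every $N\ge2$. Nevertheless, for a continuous terminal cost, all solutions of the $N$-particle equations converge to the unique solution of the limit equation. In the Kirchhoff case this remains true under a vanishing noise. For controllable problems with compact control sets and a lower semicontinuous terminal cost, the value function is the minimal supersolution.

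**Key words.** Wasserstein space, networks, viscosity solutions, Kirchhoff conditions, entropies

**MSC codes.** 35F21, 35R02, 35R15, 49L25

## 1. Introduction

Consider a population travelling on a finite network $\mathcal N$, such as a system of roads or corridors. Each edge has its own admissible speeds and costs, and waiting at a vertex has a cost of its own. If a typical individual follows the random curve $(X_s)$, the state of the population is the law $[X_s]\in\mathscr P(\mathcal N)$. A planner is then interested in the value function

$$V(t,\mu):=\inf\Big\{\mathbb E\int_t^TL(X_s,\dot X_s,[X_s])\,ds+\mathfrak J([X_T])\ \Big|\ [X_t]=\mu\Big\}.\tag{1.1}$$

Dynamic programming leads to the terminal condition $v(T,\cdot)=\mathfrak J$ and to the equation

$$-\partial_tv(t,\mu)+\int_{\mathcal N}h\big(x,D_\mu v(t,\mu)(x),\mu\big)\,d\mu(x)=0.\tag{1.2}$$

The function $h$ is discontinuous at the vertices. If the planner faces an opponent, it is also nonconvex in the gradient. Our aim is to show that (1.2) is well posed despite both features.

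In $\mathscr P_2(\mathbb R^d)$, Aussedat and Hermosilla [7] prove a comparison principle and deduce that the value function of a Mayer problem is the minimal supersolution. Their test functions are built from squared distances. This approach was developed in parallel for Wasserstein spaces [8] and for CAT(0) spaces [22], which include trees. Measures over a network combine the two settings, and directional derivatives of the squared distance are considered there in [6].

The comparison principle of [7] rests on a structure condition, [7, (4.5)], which compares the values of the Hamiltonian on the two derivatives of $W_2^2(\mu,\nu)$. Such a condition fails in general when $h$ jumps. Continuity in $x$ is likewise required in [10, 11, 13, 18]. Metric theories such as [3] allow general geodesic spaces, but their Hamiltonians see only the norm of the gradient. The equations on graphs of [17] concern measures carried by the vertices, and the mean field games on networks of [2] have a nondegenerate diffusion. We know of no comparison principle for (1.2), even for convex $h$.

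For a single individual the theory is well developed; see [1, 9]. Imbert and Monneau [20] treat quasi-convex Hamiltonians by doubling the variables with a vertex test function. Lions and Souganidis [23] treat nonconvex Hamiltonians with Kirchhoff conditions by a blow-up at the vertex. The condition that solutions effectively satisfy at a vertex is identified in [19, 14, 15].

Neither method reaches (1.2) in the nonconvex case. The measures that charge a vertex are dense in $\mathscr P(\mathcal N)$, so there is no isolated singularity to blow up. One could try to use a vertex test function as a transport cost. However, such a proof would apply equally to $N$ particles, where we show that comparison is false.

We therefore abandon transport costs. On an edge, the slope of a solution of the one-particle equation solves a scalar conservation law, and we penalize $\mu-\nu$ by the *Legendre transform of an entropy* of this law. A quadratic entropy gives a negative Sobolev norm, a type of penalization used in [24], but this is too singular at the vertices. We add entropies adapted to the vertices, in the spirit of [5, 4], on smaller and smaller scales. At each addition, either the vertex Hamiltonian becomes almost constant on all relevant slopes, or a definite amount of mass leaves the vertices at the maximum point. Since the total mass is finite, the first alternative eventually occurs.

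**1.1. Main contributions and standing assumptions.** A *network* $\mathcal N\subset\mathbb R^d$ is a connected union of finitely many closed unit segments, the edges, which meet only at their endpoints. We write $\mathcal V$ for the set of vertices and $\mathcal N^\circ:=\mathcal N\setminus\mathcal V$. The directions of the edges leaving any vertex are assumed linearly independent. Every finite connected simple graph has such a realization inside a regular simplex, and other edge lengths can be absorbed in the data below.

*Hypothesis* 1.1. Each edge $e$ is oriented and carries a continuous function $H_e:e\times\mathbb R\times\mathscr P(\mathcal N)\to\mathbb R$. There is $\gamma>0$ such that, uniformly in $(x,\mu)$,

$$\lim_{p\to\pm\infty}|p|^{-\gamma}H_e(x,p,\mu)=c_e^\pm(x,\mu)\in(0,\infty).$$

Each vertex $O$, of degree $n$, carries weights $a\in(0,\infty)^n$, a number $b\in\mathbb R$ and a continuous function $A:\mathscr P(\mathcal N)\to\mathbb R$.

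Near a vertex $O$, we parametrize each incident edge by the distance $x\ge0$ to $O$. We write $H_i(p)$ for the Hamiltonian of the $i$-th edge at $O$, as a function of the outgoing slope, omitting $\mu$. The Godunov fluxes and the *junction function* are

$$G_i(q,p):=\begin{cases}\min_{[q,p]}H_i&\text{if }q\le p,\\ \max_{[p,q]}H_i&\text{if }q\ge p,\end{cases}\qquad F_O(p):=\max\Big\{A,\ \min_{a\cdot q\ge b}\ \max_iG_i(q_i,p_i)\Big\}.\tag{1.3}$$

For $P\in\mathbb R^d$, we set $h(x,P,\mu):=H_e(x,P\cdot\vec e,\mu)$ if $x$ is interior to the edge $e$ of direction $\vec e$. At a vertex, $h(O,P,\mu):=F_O(p)$, where $p\in\mathbb R^n$ collects the outgoing slopes of $x\mapsto P\cdot x$. Formula (1.3) contains the two standard vertex conditions.

- *Kirchhoff case.* If $A<\min H_i$ for all $i$ and $\mu$, then $F_O(p)$ is the common value of the $G_i(q_i,p_i)$ for some $q$ with $a\cdot q=b$. This is the Godunov form of the condition $\sum_ia_ip_i=b$; compare [14, 15].
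- *Flux-limited case.* If the $H_i$ are quasi-convex and $b$ is negative enough, then $F_O(p)=\max\{A,\max_iH_i^-(p_i)\}$, where $H_i^-(p):=\min_{q\le p}H_i(q)$. This is the junction function of [20].

Our main result, Theorem 4.4, is the comparison principle for (1.2) under Hypothesis 1.1, for semicontinuous solutions in the sense of Definition 4.1. Theorem 5.1 deduces existence and the convergence of particle systems. Theorem 5.2 shows that comparison can fail for these particle systems, so that well-posedness appears only in the limit. Theorem 5.3 gives the counterpart on networks of the minimality property of [7]. The proofs use the form (1.3) and the fact that edges are one-dimensional; arbitrary monotone junction functions are not covered.

Section 2 constructs the entropies at a vertex, and Section 3 builds the penalization. Section 4 proves comparison, and Section 5 treats particle systems and control problems.

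## 2. Preliminary material

The set $\mathscr P(\mathcal N)$ is compact for the narrow topology, which is metrized by the Wasserstein distances $W_1$ and $W_2$ of $\mathbb R^d$. By linear independence, every $p\in\mathbb R^n$ is the vector of outgoing slopes at $O$ of some $P\in\mathbb R^d$, and we identify $p$ with such a $P$. In this section we fix a vertex and write $F=F_O$.

**2.1. The junction function.** Each $G_i$ is continuous, nondecreasing in $q$, nonincreasing in $p$, and tends to $+\infty$ with $q$. For bounded $p$, the minimum in (1.3) can thus be restricted to a compact set. Hence $F$ is continuous in $(p,\mu)$ and nonincreasing in each $p_i$. The semicontinuous envelopes of $h$ coincide with $h$ on $\mathcal N^\circ$, and

$$h_*(O,p)=\min\{F(p),H_1(p_1),\dots,H_n(p_n)\},\qquad h^*(O,p)=\max\{F(p),H_1(p_1),\dots,H_n(p_n)\}.$$

**Lemma 2.1.** *Fix $\mu$ and $p^0\in\mathbb R^n$, and let $\lambda:=F(p^0)$.*

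1. *There is $q^0$ with $G_i(q_i^0,p_i^0)=\lambda$ for all $i$ and $a\cdot q^0\ge b$, with equality if $\lambda>A$. For all $q$ and $p$,*
$$a\cdot q\ge a\cdot q^0\ \text{ and }\ \max_iG_i(q_i,p_i)\le\lambda\quad\Longrightarrow\quad F(p)\le\lambda,\tag{2.1}$$
$$a\cdot q\le a\cdot q^0\ \text{ and }\ \min_iG_i(q_i,p_i)\ge\lambda\quad\Longrightarrow\quad F(p)\ge\lambda.\tag{2.2}$$
2. *There are $p^-\le p^0\le p^+$ with $F(p^\pm)=h_*(O,p^+)=h^*(O,p^-)=\lambda$.*

*Proof.* Take a minimizer in (1.3) and increase each coordinate until $G_i=\lambda$. If $\lambda>A$, now decrease the coordinates inside the closed intervals $\{G_i(\cdot,p_i^0)=\lambda\}$. The hyperplane $a\cdot q=b$ must be reached. Otherwise we could go slightly beyond all the left endpoints, and obtain $F(p^0)<\lambda$. This defines $q^0$.

Implication (2.1) is immediate, and so is (2.2) if $\lambda=A$. If $\lambda>A$, any $q'$ with $a\cdot q'\ge b\ge a\cdot q$ satisfies $q_i'\ge q_i$ for some $i$, which gives (2.2).

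If $q_i^0\ge p_i^0$, let $p_i^-=p_i^0$ and let $p_i^+$ maximize $H_i$ on $[p_i^0,q_i^0]$. Otherwise let $p_i^+=p_i^0$ and let $p_i^-$ minimize $H_i$ on $[q_i^0,p_i^0]$. Then $H_i(p_i^-)\le\lambda\le H_i(p_i^+)$ and $G_i(q_i^0,p_i^\pm)=\lambda$. Item 2 follows from item 1. ∎

**2.2. Entropies at a vertex.**

**Lemma 2.2.** *In the setting of Lemma 2.1, let $\Pi=\prod_iI_i$ be a compact box containing $p^0$. There are convex functions $\eta_i:\mathbb R\to[0,\infty)$, with $\eta_i(p_i^0)=0$, such that:*

1. *$\eta_i$ is affine on each component of $\{H_i\ne\lambda\}$;*
2. *$(\lambda-F(p))\sum_i\rho_i\ge0$ whenever $p\in\Pi$ and $\rho_i\in\partial\eta_i(p_i)$;*
3. *$F(p)=\lambda$ whenever $p\in\Pi$ and $\eta_i(p_i)=0$ for all $i$.*

*Proof.* Given a large number $B$, define

$$\bar q_i(p):=\begin{cases}\min\{q\ge q_i^0\mid G_i(q,p)\ge\lambda\}&\text{if }p\ge p_i^0,\\ \max\big(\{-B\}\cup\{q\in[-B,q_i^0]\mid G_i(q,p)\le\lambda\}\big)&\text{if }p\le p_i^0.\end{cases}$$

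This function is nondecreasing and equals $q_i^0$ at $p_i^0$. Moreover $G_i(\bar q_i(p),p)\ge\lambda$, with equality if $\bar q_i(p)>-B$. By continuity and monotonicity of $G_i$,

$$q\in[\bar q_i(p-),\bar q_i(p+)]\quad\Longrightarrow\quad G_i(q,p)\ge\lambda,\ \text{ with equality if }q>-B.\tag{2.3}$$

Choose $B>\max_i|q_i^0|$ so large that $a\cdot q<a\cdot q^0$ whenever one coordinate of $q$ equals $-B$ and the others satisfy $q_j\le\bar q_j(1+\max I_j)$. Set

$$\eta_i(p):=a_i\int_{p_i^0}^p(\bar q_i-q_i^0).$$

Suppose that $H_i>\lambda$ on $[p,p']$. If $q\ge p$, both $G_i(q,p)$ and $G_i(q,p')$ exceed $\lambda$. If $q<p$, then $G_i(q,p')=\min\{G_i(q,p),\min_{[p,p']}H_i\}$. In both cases $G_i(q,p)-\lambda$ and $G_i(q,p')-\lambda$ have the same sign. The case $H_i<\lambda$ is symmetric. Hence $\bar q_i$ is constant on the components of $\{H_i\neq\lambda\}$, which proves item 1.

In item 2, we have $\rho_i=a_i(q_i-q_i^0)$ with $q_i$ as in (2.3). If $\sum\rho_i\le0$, then $F(p)\ge\lambda$ by (2.2). If $\sum\rho_i\ge0$, no $q_i$ equals $-B$, and $F(p)\le\lambda$ by (2.1). This proves item 2, and the choice $\rho=0$ proves item 3. ∎

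## 3. Entropy penalizations in the Wasserstein space

Throughout this section the data are tame, in the following sense. General data are reduced to tame data in the proof of Theorem 4.4.

**Definition 3.1.** *The data are* tame *if they do not depend on $\mu$, each $A$ is positive, and each $H_e$ is positive, of class $\mathcal C^1$, independent of $x$ within some distance $\ell<1/2$ of the vertices, and equal to $c_e^\pm(x)|p|^\gamma$ for large $\pm p$.*

For tame data, $\inf h>0$. Moreover $\log h$ is Lipschitz in $P$, since $\log G_i$ is the Godunov flux of the Lipschitz function $\log H_i$.

**3.1. Definition and first properties.** Let $M$ be large. Then $I(x):=\{p\mid H_e(x,p)\le M\}$ is an interval around $0$, whose endpoints are $\mathcal C^1$ in $x$. At a vertex, let $\Pi_O=\prod_iI_i$ be the corresponding box of outgoing slopes. We have

$$F_O\le M\ \text{ on }\Pi_O,\qquad\text{with equality if }p_i=\min I_i\text{ for some }i.\tag{3.1}$$

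Indeed, $q_i=\max I_i$ is allowed in (1.3) for large $M$, and $G_i(\cdot,\min I_i)\ge M$. The letter $C_M$ denotes constants that depend only on $M$, $T$, the network and the data.

Fix $\delta\in(0,1)$ and a smooth nonincreasing function $\zeta$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. An *entropy* is a function

$$E(x,p)=\frac\delta2p^2+\sum_j\tau_j\,\zeta(x/r_j)\,\eta^j(p),\qquad\tau_j\ge0,\quad0<2r_j<\ell.\tag{3.2}$$

The sum is finite and is present only near the vertices. On the $i$-th edge at $O$ it is written in outgoing coordinates, and $\eta^j$ stands for the function $\eta_i$ given by Lemma 2.2 for some point of $\Pi_O$, depending on $j$ and $O$. We write $\lambda_j$ for the corresponding level.

Let $E_0:=\frac\delta2p^2$ and $\|E-E'\|:=\int_{\mathcal N}\max_{I(x)}|E-E'|\,dx$. Let $\hat E(x,\cdot)$ equal $E(x,\cdot)$ on $I(x)$ and $+\infty$ elsewhere, and let $E^*(x,\cdot)$ be the convex conjugate of $\hat E(x,\cdot)$.

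Denote by $\mathcal K$ the set of Lipschitz functions $\phi$ on $\mathcal N$ that vanish at a fixed point and satisfy $\phi'(x)\in I(x)$ a.e. For a difference $m$ of two probability measures, and for $\phi\in\mathcal K$, define

$$\mathcal G_E(m):=\max_{\phi\in\mathcal K}\Big\{\int\phi\,dm-\int E(x,\phi')\,dx\Big\},\qquad\mathcal R_E(\phi):=\int|\partial_xE(x,\phi')|\,dx.$$

A *flow* for $m$ is a function $D$ on the oriented edges such that $\int\phi\,dm=\int\phi'D\,dx$ for all Lipschitz $\phi$. Equivalently,

$$dD=-m\ \text{ on the open edges},\qquad m(\{O\})=-\sum_iD_i(0+)\ \text{ at each vertex},\tag{3.3}$$

where $D_i$ is written in the outgoing orientation.

**Lemma 3.2.** *The maximum defining $\mathcal G_E(m)$ is attained at a unique function $\phi_{E,m}$, and the following hold.*

1. *$\mathcal G_E(m)=\min_D\int E^*(x,D)\,dx$, the minimum being over flows for $m$. For a minimizer $D$ we have $D\in\partial\hat E(x,\phi_{E,m}')$, that is, $\phi_{E,m}'=S(x,D)$ with $S:=\partial_DE^*$. The function $S$ is Lipschitz, and nondecreasing in $D$.*
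2. *If $\|E_k-E\|\to0$ and $m_k\to m$ narrowly, then $\mathcal G_{E_k}(m_k)\to\mathcal G_E(m)$ and $\phi'_{E_k,m_k}\to\phi'_{E,m}$ in $L^2$.*
3. *$\mathcal G_E(m)-\mathcal G_E(m')\le\int\phi_{E,m}\,d(m-m')$.*

*Proof.* Away from the vertices, $S(x,D)$ is the projection of $D/\delta$ on $I(x)$. Near them, $I(x)$ is constant, $E(x,\cdot)$ is strongly convex, and $E(x,\cdot)-E(x',\cdot)$ has Lipschitz constant $O(|x-x'|)$. Thus $S$ is Lipschitz.

Flows exist because $\mathcal N$ is connected and $m(\mathcal N)=0$, and any two differ by a circulation. Every flow satisfies $\mathcal G_E(m)\le\int E^*(x,D)dx$. The right-hand side is coercive on the finite-dimensional affine space of flows. At a minimizer, $S(x,D)$ has zero integral along every cycle. It is therefore the derivative of some $\phi\in\mathcal K$, and this $\phi$ gives equality.

Uniqueness and item 2 follow from strong concavity in $\phi'$ and the uniform convergence on $\mathcal K$ of the maximized functionals. For item 3, use $\phi_{E,m}$ as a competitor for $m'$. ∎

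**3.2. The entropy inequality.** By Lemma 3.2, $\phi_{E,m}'$ has bounded variation. We write $h(O,\phi')$ for the value of $F_O$ on the outgoing slopes of $\phi$. The next estimate takes the place of the structure condition.

**Lemma 3.3.** *Let $\phi=\phi_{E,m}$. If $\phi'$ is continuous on each open edge, then*

$$\int_{\mathcal N}h(x,\phi'(x))\,dm(x)\ge-C_M\big(\delta+\mathcal R_E(\phi)\big).$$

*Proof.* On each edge, let $p=\phi'$ and $w=H_e(x,p)$. These functions are continuous and of bounded variation. Integrating by parts with (3.3), we get

$$\int h(x,\phi')\,dm=\sum_O\sum_iD_i\,\big(H_i(p_i)-F_O(p)\big)+\sum_e\int_eD\,dw,\tag{3.4}$$

where $D_i$ and $p_i$ are the traces at $O$.

By item 1 of Lemma 2.2, the entropy flux

$$\mathfrak q_j(p):=\rho\,(H_i(p)-\lambda_j),\qquad\rho\in\partial\eta^j(p),$$

is well defined and locally Lipschitz, with $\mathfrak q_j'=(\eta^j)'H_i'$. It vanishes where $\eta^j$ does, so $|\mathfrak q_j|\le C_M\eta^j$ on $I_i$.

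The measure $|dw|$ does not charge the level sets of $w$. Outside the levels $M$ and $\lambda_j$, the function $\hat E(x,\cdot)$ is differentiable at $p(x)$. Hence

$$D\,dw=\delta p\,dw+\sum_j\tau_j\zeta(x/r_j)\,d[\mathfrak q_j(p)].$$

Up to a term bounded by $C_M\,dx$, the measure $p\,dw$ is the differential of $pw-\int_0^pH_e(x,\cdot)$. Therefore $|\int p\,dw|\le C_M$. Integrating the other terms by parts gives

$$\sum_e\int_eD\,dw\ge-\sum_{O,i,j}\tau_j\mathfrak q_j(p_i)-C_M\big(\delta+\mathcal R_E(\phi)\big).$$

At a vertex, write $D_i=\delta p_i+\sum_j\tau_j\rho_{ij}+n_i$, with $\rho_{ij}\in\partial\eta^j(p_i)$ and $n_i$ normal to $I_i$ at $p_i$. The first term contributes at least $-C_M\delta$ to (3.4). By (3.1), $n_i(H_i(p_i)-F_O(p))\ge0$. Finally, item 2 of Lemma 2.2 yields

$$\sum_i\big[\rho_{ij}(H_i(p_i)-F_O(p))-\mathfrak q_j(p_i)\big]=(\lambda_j-F_O(p))\sum_i\rho_{ij}\ge0.\qquad∎$$

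**3.3. Confining the slopes at the vertices.** Lemma 3.3 is not sufficient by itself. When an atom leaves a vertex, however slightly, the slopes of $\phi_{E,m}$ at that vertex may change by a large amount. We now choose $E$ so that this hardly changes the value of $F_O$.

Let $J\subset(0,T)$ be a compact interval and $Z:=J^2\times\mathscr P(\mathcal N)^2$. For $z=(t,s,\mu,\nu)$, put $m_z:=\mu-\nu$. Choose a sequence $(f_k)$ in the unit ball of $\mathcal C_b^2(\mathbb R^d)$ that separates measures, and set

$$\varrho(z,z'):=|t-t'|^2+|s-s'|^2+\sum_{k\ge1}2^{-k}\Big[\Big(\int f_k\,d(\mu-\mu')\Big)^2+\Big(\int f_k\,d(\nu-\nu')\Big)^2\Big].$$

Let $W:Z\to\mathbb R\cup\{-\infty\}$ be upper semicontinuous and not identically $-\infty$. We call a triple $(E,\Psi,z)$ *admissible* if

- $E$ is an entropy with $\|E-E_0\|<\delta$;
- $\Psi=\sum_j\kappa_j\varrho(\cdot,z_j)$ is a finite sum with $\kappa_j\ge0$ and $\sum\kappa_j<\delta$;
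- $z$ maximizes $\Phi_{E,\Psi}(z):=W(z)-\Psi(z)-\mathcal G_E(m_z)$.

Adding a small multiple of $\varrho(\cdot,z)$ to $\Psi$ makes $z$ the only maximizer.

**Proposition 3.4.** *There are an admissible triple $(E,\Psi,z^*)$ with $z^*$ the only maximizer, a radius $r>0$ and slopes $p_O^-\le p_O^+$ such that*

$$h^*(O,p_O^-)=F_O(p_O^-)\le F_O(p_O^+)+\delta=h_*(O,p_O^+)+\delta,\tag{3.5}$$

*and such that, for all $m$ in a neighbourhood of $m_{z^*}$:*

1. *$\mathcal R_E(\phi_{E,m})<5\delta$;*
2. *within distance $r$ of each vertex $O$, the outgoing slopes of $\phi_{E,m}$ lie between $p_O^-$ and $p_O^+$.*

*Proof.* **Step 1: an almost extremal triple.** Let $n_0$ be the number of edges, and put

$$\omega_0:=\frac{\delta^3}{96n_0},\qquad\theta:=\frac{\delta^2}{24n_0},\qquad\text{so that}\quad\delta\theta=4\omega_0,\quad\theta^2=\frac{\delta\omega_0}{6n_0}.$$

Define the *merit* of an admissible triple as

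$$\delta\,(\mu+\nu)(\mathcal N^\circ)-\mathcal R_E(\phi_{E,m_z}).$$

It is at most $2\delta$, and it is nonnegative when $E=E_0$. Choose $(E,\Psi,z^0)$ with nonnegative merit within $\omega_0$ of the supremum, and with $z^0$ the only maximizer. Then $\phi^0:=\phi_{E,m_{z^0}}$ satisfies $\mathcal R_E(\phi^0)\le2\delta$.

**Step 2: adding one entropy.** At each vertex, apply Lemma 2.2 to the outgoing slopes $p^0$ of $\phi^0$. With the resulting functions $\eta$, set

$$E_{r,\tau}:=E+\tau\zeta(x/r)\eta(p),\qquad g(r,\tau):=\max\Phi_{E_{r,\tau},\Psi}-\max\Phi_{E,\Psi},\qquad\omega(\tau):=\limsup_{r\searrow0}\frac{g(r,\tau)}r.$$

The function $g$ is nonnegative and nondecreasing in $r$. It satisfies $g(r,0)=0$ and $|g(r,\tau)-g(r,\tau')|\le Cr|\tau-\tau'|$. Thus $\omega$ is continuous and $\omega(0)=0$.

Fix $\tau$, and take $\bar r_k\searrow0$ with $g(\bar r_k,\tau)/\bar r_k\to\omega(\tau)$. Choose $r_k\in[\bar r_k,2\bar r_k]$ at which $\partial_rg$ exists and is at most $g(2\bar r_k,\tau)/\bar r_k$. Then

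$$\limsup_k\partial_rg(r_k,\tau)\le2\omega(\tau),\qquad\liminf_kg(r_k,\tau)/r_k\ge\omega(\tau)/2.\tag{3.6}$$

Let $E_k:=E_{r_k,\tau}$ and let $z_k$ maximize $\Phi_{E_k,\Psi}$. Write $m_k:=m_{z_k}$ and $\phi_k:=\phi_{E_k,m_k}$. Since $\|E_k-E\|\to0$, the triples $(E_k,\Psi,z_k)$ are eventually admissible, $z_k\to z^0$, and $\phi_k'\to(\phi^0)'$ in $L^2$.

For $r>r_k$ we have

$$g(r,\tau)-g(r_k,\tau)\ge\mathcal G_{E_k}(m_k)-\mathcal G_{E_{r,\tau}}(m_k)\ge\int(E_{r,\tau}-E_k)(x,\phi'_{E_{r,\tau},m_k})\,dx.$$

Divide by $r-r_k$ and let $r\searrow r_k$. Since $x\ge r_k$ wherever $\zeta'(x/r_k)\ne0$,

$$\partial_rg(r_k,\tau)\ge\tau\int\frac x{r_k^2}|\zeta'(x/r_k)|\,\eta(\phi_k')\,dx\ge\mathcal R_{E_k}(\phi_k)-\mathcal R_E(\phi_k).$$

It follows that

$$\limsup_k\mathcal R_{E_k}(\phi_k)\le\mathcal R_E(\phi^0)+2\omega(\tau).\tag{3.7}$$

**Step 3: variations of the flow require mass.** Let $D$ be a minimizing flow for $(E_{r,\tau},m)$. On an edge issued from a vertex, put

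$$\Delta(x):=\operatorname{dist}\big(D(x),\partial\hat E(0,p_i^0)\big).$$

Let $\theta'>0$, and let $R>0$ be small enough. We claim that, if $4r<R$ and $\phi'_{E_{r,\tau},m}$ is close enough to $(\phi^0)'$ in $L^2$, then

$$\Delta(x)\le\theta'+|m|((0,R))\qquad\text{for }0<x<R.\tag{3.8}$$

Indeed, $E_{r,\tau}(x,\cdot)=E(0,\cdot)$ on $(R/2,R)$, and this interval contains a point $x'$ at which the slope is close to $p_i^0$. For $p$ close to $p_i^0$, the set $\partial\hat E(0,p)$ lies within distance $\theta'$ of $\partial\hat E(0,p_i^0)$. Hence $\Delta(x')\le\theta'$, and (3.8) follows from (3.3).

**Step 4: $\omega(\tau)<\omega_0$ for every $\tau$.** Otherwise, by continuity, $\omega(\tau)=\omega_0$ for some $\tau$. Take the sequence of Step 2, with minimizing flows $D_k$ and the associated $\Delta_k$. For $x\le2r_k$ and large $k$, the equality $\eta(p_i^0)=0$ and the strong convexity of $E$ give

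$$E_k^*(x,D_k)\ge p_i^0D_k-E(0,p_i^0)\ge E^*(x,D_k)-\frac{\Delta_k^2}{2\delta}.$$

Elsewhere $E_k^*=E^*$. By (3.6) and Lemma 3.2, for large $k$,

$$\frac{\omega_0r_k}3\le g(r_k,\tau)\le\mathcal G_E(m_k)-\mathcal G_{E_k}(m_k)\le\int(E^*-E_k^*)(x,D_k)\,dx\le\frac{2n_0r_k}\delta\sup_{x\le2r_k}\Delta_k^2.$$

So $\sup_{x\le 2r_k}\Delta_k\ge\theta$ at some end of some edge. By (3.8), the measure $\mu_k+\nu_k$ gives mass at least $\theta-\theta'$ to $\{0<\operatorname{dist}(\cdot,\mathcal V)<R\}$. The mass of the open set $\{\operatorname{dist}(\cdot,\mathcal V)>R\}$ is lower semicontinuous. Letting $k\to\infty$, then $R\to0$ and $\theta'\to0$, we obtain

$$\liminf_k(\mu_k+\nu_k)(\mathcal N^\circ)\ge(\mu^0+\nu^0)(\mathcal N^\circ)+\theta.$$

Together with (3.7), this shows that the merit increases in the limit by at least $\delta\theta-2\omega_0=2\omega_0$. This contradicts Step 1.

**Step 5: conclusion.** At each vertex, consider the box

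$$B_\tau:=\{p\in\Pi_O\mid\tau\eta_i(p_i)\le3|I_i|\text{ for all }i\}.$$

By item 3 of Lemma 2.2 and compactness, we can fix $\tau$ so large that each $F_O$ oscillates by at most $\delta$ on $B_\tau$. Applying item 2 of Lemma 2.1 to the lowest and highest corners of $B_\tau$ gives slopes $p_O^\pm$ that enclose $B_\tau$ and satisfy (3.5).

Take the sequence of Step 2 for this $\tau$. Fix $k$ large, and let $m$ be close to $m_k$. Item 1 holds for $E_k$ by (3.7), Step 4 and Lemma 3.2. By (3.8) with $\theta'=1$, we have $\Delta\le3$ on $(0,r_k)$. On this interval, the slope $p=\phi'_{E_k,m}(x)$ satisfies

$$D(x)\in\partial\hat E(0,p)+\tau\partial\eta_i(p).$$

Monotonicity of $\partial\hat E(0,\cdot)$ and convexity of $\eta_i$ give $\tau\eta_i(p)\le\Delta(x)|p-p_i^0|\le3|I_i|$. This proves item 2 with $r=r_k$. The required triple is $(E_k,\Psi,z_k)$, after making $z_k$ the only maximizer. ∎

## 4. The Hamilton-Jacobi equation

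**4.1. Definition of viscosity solutions.** We use test functions of the type considered in [7], with a single squared distance. As in [10], the Hamiltonian is integrated against optimal plans.

**Definition 4.1.** *Let $\psi$ range over $\mathcal C^2((0,T))$, $\alpha$ over $(0,\infty)$, and $\sigma$ over the compactly supported probability measures on $\mathbb R^d$.*

- *An upper semicontinuous function $u:(0,T]\times\mathscr P(\mathcal N)\to\mathbb R\cup\{-\infty\}$, bounded above, is a* subsolution *of (1.2) if, whenever $u-\psi-\frac\alpha2W_2^2(\cdot,\sigma)$ has a finite maximum over $(0,T)\times\mathscr P(\mathcal N)$ at $(t,\mu)$, every optimal plan $\pi$ from $\mu$ to $\sigma$ satisfies*
$$-\psi'(t)+\int h(x,\alpha(x-y),\mu)\,d\pi(x,y)\le0.$$
- *A lower semicontinuous function $v:(0,T]\times\mathscr P(\mathcal N)\to\mathbb R\cup\{+\infty\}$, bounded below, is a* supersolution *if, at each finite minimum of $v-\psi+\frac\alpha2W_2^2(\cdot,\sigma)$, every such plan satisfies*
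$$-\psi'(t)+\int h(x,\alpha(y-x),\mu)\,d\pi(x,y)\ge0.$$

*A* solution *is a function with both properties.*

It is convenient to rephrase this with random variables. Let $t<T$ and let $u(t,\mu)$ be finite. A *superjet* of $u$ at $(t,\mu)$ is a triple $(\beta,X,P)$, where $[X]=\mu$ and $P$ is a bounded random vector, such that for some $C>0$

$$u(t',[X'])\le u(t,\mu)+\beta(t'-t)+\mathbb E[P\cdot(X'-X)]+C\big(|t'-t|^2+\mathbb E|X'-X|^2\big).\tag{4.1}$$

This is required for all $t'$ and all $\mathcal N$-valued $X'$ defined on an extension of the probability space. As $u$ is bounded above, it suffices to check it for $t'$ near $t$. We call $(\beta,X,P)$ a *subjet* of $v$ if $(-\beta,X,-P)$ is a superjet of $-v$.

**Lemma 4.2.** *For $u$ upper semicontinuous and bounded above, the following are equivalent:*

1. *$u$ is a subsolution;*
2. *$\mathbb E\,h(X,P,\mu)\le\beta$ for every superjet;*
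3. *$\mathbb E\,h_*(X,P,\mu)\le\beta$ for every superjet.*

*The symmetric statement holds for supersolutions, with $h^*$.*

*Proof.* In Definition 4.1, a pair $(X,Y)$ of law $\pi$ gives the superjet $(\psi'(t),X,\alpha(X-Y))$. Conversely, given a superjet, let $Y=X-P/(2C)$. The terms of (4.1) involving $X'-X$ add up to $C\,\mathbb E|X'-Y|^2-C\,\mathbb E|X-Y|^2$. Couple $X'$ optimally with $Y$. The choice $t'=t$, $[X']=\mu$ shows that $(X,Y)$ is optimal, and general choices give a maximum as in Definition 4.1. So items 1 and 2 are equivalent, and they imply item 3.

Assume item 3. On $\{X=O\}$, we may replace $P$ by any bounded $\tilde P$ with larger outgoing slopes, because $(\tilde P-P)\cdot(x-O)\ge-C|x-O|^2$ on $\mathcal N$. Round the slopes of $P$ up to a fine finite grid, then apply item 2 of Lemma 2.1. This gives $h_*(O,\tilde P,\mu)\ge h(O,P,\mu)-\varepsilon$ with $\varepsilon$ arbitrarily small, and item 2 follows. ∎

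**4.2. Comparison principle.** We first turn Section 3 into a statement about jets. It does not involve the equation.

**Proposition 4.3.** *Let $h$ be tame. Let $u$ and $-v$ be upper semicontinuous and bounded above, and let $\psi\in\mathcal C^2((0,T)^2)$. Assume that $u(t,\mu)-v(s,\mu)-\psi(t,s)$ has a finite maximum at $(\bar t,\bar s,\bar\mu)\in(0,T)^2\times\mathscr P(\mathcal N)$. Then there is a sequence of superjets $(\beta,X,P)$ of $u$ and subjets $(\beta',Y,Q)$ of $v$ along which*

$$[X],[Y]\to\bar\mu,\qquad\beta\to\partial_t\psi(\bar t,\bar s),\qquad\beta'\to-\partial_s\psi(\bar t,\bar s),\qquad\limsup\frac{\mathbb E\,h(Y,Q)}{\mathbb E\,h(X,P)}\le1.$$

*Proof.* **Point of maximum.** Let $J$ contain $\bar t$ and $\bar s$ in its interior. Put $\bar z:=(\bar t,\bar s,\bar\mu,\bar\mu)$ and

$$W(z):=u(t,\mu)-v(s,\nu)-\psi(t,s)-\varrho(z,\bar z).$$

For given $M$ and $\delta$, let $(E,\Psi,z^*)$, $r$ and $p_O^\pm$ be as in Proposition 3.4. We have $\mathcal G_E(0)\le0$ and $\mathcal G_E(\mu-\nu)\ge cM^{1/\gamma}W_1(\mu,\nu)-C_M\delta$. Therefore

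$$W(z^*)-cM^{1/\gamma}W_1(\mu^*,\nu^*)\ge W(\bar z)-C_M\delta.$$

It follows that $z^*\to\bar z$ when $M\to\infty$ and $\delta\to0$ fast enough that $C_M\delta\to0$. We keep $M$ and $\delta$ fixed until the last step, with $t^*,s^*$ interior to $J$, and we drop the indices $E$ and $\Psi$.

**Regularization.** Consider triples $(X_0,X,X')$ of $\mathcal N$-valued random variables such that $[X_0]=\mu^*$ and $X'=X_0$ on $\{X_0\in\mathcal V\}$. Set

$$c_k:=K|X-X_0|^2+\begin{cases}k|X-X'|^2&\text{if }X_0\in\mathcal N^\circ,\\ p_O^+\cdot(X-O)&\text{if }X_0=O.\end{cases}$$

Define triples $(Y_0,Y,Y')$ and a cost $c_k'$ in the same way, with $\nu^*$ and $-p_O^-$ in place of $\mu^*$ and $p_O^+$. Write $z=(t,s,[X],[Y])$ and $m'=[X']-[Y']$. We maximize

$$\Phi_k:=W(z)-\Psi(z)-\mathcal G(m')-\mathbb Ec_k-\mathbb Ec_k'$$

over $(t,s)\in J^2$ and over the laws of the two triples. A maximizer exists by compactness. Indeed, the laws of $X_0$ and $Y_0$ are fixed, so the parts lying over $\mathcal N^\circ$ and over each vertex may be treated as separate measures.

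Let $\Sigma:=\mathbb E|X-X_0|^2+\mathbb E|Y-Y_0|^2$, and let $\Lambda$ be a common Euclidean Lipschitz constant for $\mathcal K$. By Lemma 3.2,

$$\mathcal G(m_z)-\mathcal G(m')\le\mathbb E[\phi_{m_z}(X)-\phi_{m_z}(X')]-\mathbb E[\phi_{m_z}(Y)-\phi_{m_z}(Y')].$$

If $\Sigma$ is small, then $m_z$ is close to $m_{z^*}$, and Proposition 3.4 gives, for all $x\in\mathcal N$,

$$p_O^-\cdot(x-O)-C|x-O|^2\le\phi_{m_z}(x)-\phi_{m_z}(O)\le p_O^+\cdot(x-O)+C|x-O|^2.$$

If $\Sigma$ is not small, the errors in these linear bounds are still at most $C\Sigma$, since they are bounded. On $\{X_0\in\mathcal N^\circ\}$ we use $\Lambda|X-X'|-k|X-X'|^2\le\Lambda^2/(4k)$, and likewise for $Y$. Thus, for $K$ large and independent of $k$,

$$\Phi_k\le\Phi(z)-\Sigma+\frac{\Lambda^2}{2k}.$$

Since $\max\Phi_k\ge\Phi(z^*)$, the maximizers satisfy $\Sigma\to0$ and $z\to z^*$ as $k\to\infty$.

**Continuity of the slope.** At a maximizer, let $\phi:=\phi_{m'}$. On $\{X_0\in\mathcal N^\circ\}$, replace $X'$, with a small probability, by another random point. This does not change $z$. Letting that probability tend to zero, and using items 2 and 3 of Lemma 3.2, we find that almost surely on this event

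$$X'\ \text{ minimizes }\ x\mapsto\phi(x)+k|X-x|^2\ \text{ over }\mathcal N.\tag{4.2}$$

Similarly, $Y'$ minimizes $-\phi+k|Y-\cdot|^2$ on $\{Y_0\in\mathcal N^\circ\}$. In particular $|X-X'|$ and $|Y-Y'|$ are at most $\Lambda/k$ on these events, and $m'\to m_{z^*}$.

By Lemma 3.2, $\phi'$ can jump inside an edge only at an atom $x$ of $m'$. If $m'(\{x\})>0$, then $\phi'(x+)\le\phi'(x-)$ by (3.3). But $x$ is then an atom of $[X']$, and (4.2) gives the opposite inequality. Negative atoms are treated with $Y'$. Hence $\phi'$ is continuous on the open edges. For large $k$, Lemma 3.3 and Proposition 3.4 yield

$$\int h(x,\phi')\,d[Y']\le\int h(x,\phi')\,d[X']+C_M\delta.\tag{4.3}$$

**The jets.** Varying only $(t,X)$ in $\Phi_k$ produces a superjet $(\beta,X,P)$ of $u$. Varying only $(s,Y)$ produces a subjet $(\beta',Y,Q)$ of $v$. Put $P^\circ:=\nabla_Xc_k$ and $Q^\circ:=-\nabla_Yc_k'$. The other contributions come from $\Psi+\varrho(\cdot,\bar z)$, so

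$$|\beta-\partial_t\psi(t,s)|+|\beta'+\partial_s\psi(t,s)|+|P-P^\circ|+|Q-Q^\circ|\le C\big(\delta+\varrho(z,\bar z)^{1/2}\big),\tag{4.4}$$

with $C$ independent of $M$, $\delta$ and $k$. The vectors $P^\circ$ and $Q^\circ$ are bounded uniformly in $k$.

On $\{X_0\in\mathcal N^\circ\}$, outside an event of vanishing probability, $X$ and $X'$ lie in the same open edge. There (4.2) gives $P^\circ\cdot\vec e=\phi'(X')+2K(X-X_0)\cdot\vec e$. Hence $h(X,P^\circ)-h(X',\phi'(X'))\to0$ in probability on this event.

On $\{X_0=O\}$, we have $X'=O$, and $(X,P^\circ)\to(O,p_O^+)$ in probability. Moreover, $h_*(O,p_O^+)\ge h(O,\phi')-\delta$ by (3.5), because the slopes of $\phi$ at $O$ are at least $p_O^-$. Altogether,

$$\mathbb E\,h(X,P^\circ)\ge\int h(x,\phi')\,d[X']-\delta-o(1).$$

In the same way, $\mathbb E\,h(Y,Q^\circ)\le\int h(x,\phi')\,d[Y']+\delta+o(1)$. With (4.3), this gives for large $k$

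$$\mathbb E\,h(Y,Q^\circ)\le\mathbb E\,h(X,P^\circ)+C_M\delta.$$

**Vanishing perturbation.** Let $M\to\infty$, choosing first $\delta$ so that $C_M\delta\to0$, and then $k$ large. The right-hand side of (4.4) tends to zero. Since $\inf h>0$ and $\log h$ is Lipschitz in $P$, the conclusion follows. ∎

**Theorem 4.4** (Comparison principle). *Assume Hypothesis 1.1. Let $u$ be a subsolution and $v$ a supersolution of (1.2), with $u(T,\cdot)\le v(T,\cdot)$. Then $u\le v$ on $(0,T]\times\mathscr P(\mathcal N)$.*

*Proof.* Adding a constant $c$ to all $H_e$ and $A$, and $ct$ to $u$ and $v$, we may assume that $H_e\ge1$ and $A\ge1$. Suppose that $u>v$ somewhere, and let

$$\psi(t,s):=\frac{(t-s)^2}{2\iota}+\frac\kappa t+\frac\kappa s.$$

For small $\kappa>0$, the function $u(t,\mu)-v(s,\mu)-\psi(t,s)$ has a positive maximum, at some $(\bar t,\bar s,\bar\mu)$. For small $\iota>0$, semicontinuity and the terminal inequality give $\bar t,\bar s<T$. The numbers $\bar\beta:=\partial_t\psi(\bar t,\bar s)$ and $\bar\beta':=-\partial_s\psi(\bar t,\bar s)$ satisfy $\bar\beta<\bar\beta'$.

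Let $\langle p\rangle$ be a smooth positive function equal to $|p|$ for $|p|\ge1$. By Hypothesis 1.1, $\log H_e-\gamma\log\langle p\rangle$ extends continuously to the compact set $e\times[-\infty,\infty]\times\mathscr P(\mathcal N)$. At $\mu=\bar\mu$, approximate it uniformly by a smooth function that is independent of $x$ near the vertices and of $p$ near $\pm\infty$. Also replace $A$ by $A(\bar\mu)$. For each $\varepsilon>0$, this gives tame data whose Hamiltonian $\bar h$ satisfies

$$e^{-\varepsilon}\bar h(x,P)\le h(x,P,\mu)\le e^\varepsilon\bar h(x,P)$$

for all $(x,P)$ and all $\mu$ near $\bar\mu$. The inequalities hold at the vertices because (1.3) is monotone and positively homogeneous in $(A,H_1,\dots,H_n)$.

Apply Proposition 4.3 to $\bar h$. By Lemma 4.2, along the resulting sequence,

$$\beta'\le e^\varepsilon\,\mathbb E\,\bar h(Y,Q)\le(1+o(1))\,e^\varepsilon\,\mathbb E\,\bar h(X,P)\le(1+o(1))\,e^{2\varepsilon}\beta.$$

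Hence $\bar\beta'\le e^{2\varepsilon}\bar\beta$ for every $\varepsilon>0$, a contradiction. ∎

## 5. Particle systems and control problems

**5.1. Existence and the mean field limit.** For $\mathbf x\in\mathcal N^N$, let $\mu_{\mathbf x}:=\frac1N\sum_j\delta_{x_j}$. The $N$-particle equation is

$$-\partial_tv+\frac1N\sum_{j=1}^Nh(x_j,N\nabla_jv,\mu_{\mathbf x})=0.\tag{5.1}$$

Its test functions are continuous, and of class $\mathcal C^2$ in $(t,\mathbf x)$ on each closed cell $e_1\times\dots\times e_N$. Subsolutions are defined with $h_*$ and supersolutions with $h^*$.

When all vertices are in the Kirchhoff case, we also consider, for $\varepsilon_N\searrow0$,

$$\begin{cases}-\partial_tv-\varepsilon_N\sum_j\partial_j^2v+\frac1N\sum_jH_{e_j}(x_j,N\partial_jv,\mu_{\mathbf x})=0&\text{in each open cell},\\ b-N\sum_ia_i\partial_{j,i}v=0&\text{on each face }\{x_j=O\}.\end{cases}\tag{5.2}$$

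Here $\partial_{j,i}$ is the outgoing derivative in $x_j$ along the $i$-th edge. The face conditions are meant in the viscosity sense [12, Section 7]: at a contact point, at least one of the inequalities attached to the adjacent cells and faces must hold.

A *solution with terminal cost* $\mathfrak J$ of either problem is a bounded function whose upper envelope is a subsolution and whose lower envelope is a supersolution, both equal to $\mathfrak J(\mu_{\mathbf x})$ at time $T$. For continuous Hamiltonians, limits of this kind are studied in [16, 13].

**Theorem 5.1.** *Assume Hypothesis 1.1, and let $\mathfrak J$ be continuous. Then (1.2) has a unique solution $v$ with $v(T,\cdot)=\mathfrak J$. Problem (5.1) has solutions with terminal cost $\mathfrak J$, and any choice $(v_N)$ of them satisfies*

$$\lim_{N\to\infty}\ \sup_{t\ge t_0,\ \mathbf x\in\mathcal N^N}|v_N(t,\mathbf x)-v(t,\mu_{\mathbf x})|=0\qquad\text{for every }t_0>0.$$

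*If all vertices are in the Kirchhoff case, the same holds for (5.2).*

*Proof.* **Step 1: barriers.** Given $\varepsilon>0$, approximate $\mathfrak J$ within $\varepsilon$ by a polynomial $\mathfrak J_\varepsilon$ in finitely many integrals of smooth functions. Let $\chi:\mathcal N\to[0,\varepsilon]$ be continuous, smooth on each edge, and have sufficiently negative outgoing slopes at the vertices. For $C_\varepsilon$ large and independent of $N$, the functions

$$\mathfrak J_\varepsilon(\mu_{\mathbf x})\pm\Big[\varepsilon+\frac1N\sum_j\chi(x_j)+C_\varepsilon(T-t)\Big]$$

satisfy strictly all the supersolution, respectively subsolution, inequalities, for either envelope of $h$. Used as test functions, after adding a small multiple of $\pm1/t$, they enclose every solution.

A test function touching a piecewise smooth function from above has larger outgoing slopes. Since the vertex conditions are nonincreasing in these slopes, classical subsolutions are viscosity subsolutions. Perron's method [12, Section 4] therefore provides solutions $v_N$.

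Let $\bar v$ and $\underline v$ be the upper and lower limits of $v_N(t',\mathbf x)$ as $N\to\infty$, $t'\to t$ and $\mu_{\mathbf x}\to\mu$. They are bounded, and equal to $\mathfrak J$ at time $T$. We show that $\bar v$ is a subsolution; the proof that $\underline v$ is a supersolution is symmetric. Theorem 4.4 then gives $\bar v=\underline v$, and all the claims follow.

**Step 2: the limit of (5.1).** Let $(\beta,X,P)$ be a superjet of $\bar v$ at $(t,\mu)$. Increase the constant $C$ of (4.1) by one, and put $Y:=X-P/(2C)$ and $c_y(x):=C|x-y|^2$. Among times $t'$ and laws of pairs $(X',Y)$, the quantity

$$\bar v(t',[X'])-\beta t'-C(t'-t)^2-\mathbb E\,c_Y(X')$$

is maximal only at $t$ and the law of $(X,Y)$.

Take a sequence of configurations realizing $\bar v(t,\mu)$. Choose uniformly bounded points $y_1,\dots,y_N$ whose empirical measures tend to $[Y]$, ordered so as to be optimally matched with these configurations. Maximize

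$$v_N^*(t',\mathbf x)-\beta t'-C(t'-t)^2-\frac1N\sum_jc_{y_j}(x_j)$$

for $t'$ in a compact neighbourhood of $t$. By uniqueness of the limiting maximizer, $t'\to t$ and $\frac1N\sum_j\delta_{(x_j,y_j)}$ tends to the law of $(X,Y)$. Since $h_*$ is lower semicontinuous, the subsolution inequalities give $\mathbb E\,h_*(X,P,\mu)\le\beta$. Lemma 4.2 concludes.

**Step 3: the limit of (5.2).** We add boundary layers to each $c_y$. At a vertex $O$, let $p$ be its outgoing slopes, and let $q^0$ be given by Lemma 2.1 for $p$ and $\mu$. Then $a\cdot q^0=b$, and $q^0$ is bounded uniformly in $y$. With $s_i:=q_i^0-\varepsilon_N-p_i$, add on the $i$-th edge the function

$$s_i\sigma_i(1-e^{-x/\sigma_i})\,\zeta(4x),\qquad\sigma_i:=\begin{cases}\varepsilon_N^{1/2}&\text{if }s_i\le0,\\ \varepsilon_N^2&\text{if }s_i>0.\end{cases}$$

The corrected functions $\tilde c_y$ satisfy $\tilde c_y-c_y\to0$ uniformly, so the maximizers converge as in Step 2. Their outgoing slopes are $q_i^0-\varepsilon_N$. All the face inequalities are thus violated, and the inequality of some cell must hold.

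Suppose that $s_i\le0$. Then $\varepsilon_N\tilde c_y''\to0$. For $x\le\varepsilon_N^{1/4}$, the slope is within $o(1)$ of $[q_i^0-\varepsilon_N,p_i]$, where $H_i\ge F_O(p)-o(1)$. For larger $x$, the correction to the slope is $o(1)$.

Suppose that $s_i>0$. Up to $o(1)$, the layer adds $s:=s_ie^{-x/\sigma_i}\ge0$ to the slope and $s/\varepsilon_N$ to $-\varepsilon_N\tilde c_y''$. By uniform continuity, the second term compensates any decrease of $H_e$, up to $o(1)$.

In both cases, at the maximizers and uniformly in $j$,

$$H_{e_j}(x_j,\tilde c_{y_j}'(x_j),\mu_{\mathbf x})-\varepsilon_N\tilde c_{y_j}''(x_j)\ge h_*(\hat x_j,\nabla c_{y_j}(\hat x_j),\mu)-o(1)$$

for some $\hat x_j$ with $|\hat x_j-x_j|\le\varepsilon_N^{1/4}$. We conclude as in Step 2. ∎

**5.2. Failure of comparison for finitely many particles.**

**Theorem 5.2.** *There are a network with two edges and data independent of $\mu$, satisfying Hypothesis 1.1 in the Kirchhoff case, with the following property. For every $N\ge2$, equation (5.1) has a Lipschitz subsolution $u$ and a Lipschitz supersolution $v$ such that $u\le v$ at time $T$, but $u>v$ at some earlier point.*

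*Proof.* Let two edges meet at $O$. At all three vertices take unit weights, $b=0$ and $A$ very negative. In the orientation leaving $O$, let

$$H_1(p):=\begin{cases}2|p+3|&\text{if }p\le-1,\\-4p&\text{if }|p|\le1,\\2(p-3)&\text{if }p\ge1,\end{cases}\qquad H_2(p):=|p+2|-2.$$

The function $H_1$ is odd on $[-3,3]$. Put $\kappa(p):=\max\{-2,\min\{4p,2\}\}$. For $p_1\ge-3$ and $p_2\ge-2$, the choice $q=(\kappa(p_1),-\kappa(p_1))$ makes both Godunov fluxes equal to $-\kappa(p_1)$. Hence $F_O(p_1,p_2)=-\kappa(p_1)$ in this range.

Identify $\mathcal N$ with $[-1,1]$, the first edge being $[0,1]$, and write $x^\pm:=\max\{\pm x,0\}$. Define

$$U_1(x,y):=\max\{x^+-3y^+,\ y^+-3x^+\}-2(x^-+y^-),\qquad U_2(x,y):=3|x^+-y^+|+2(x^-+y^-).$$

For a test function at a point of $(-1,1)^2$, let $h_x$ and $h_y$ be the values of $h$ on its slopes in the two variables.

Suppose that it touches $U_1$ from above. By symmetry we may assume that $x^+\ge y^+$. If $x>0$, then $h_x=H_1(1)=-4$, while $h_y\le\max\{H_1(-3),F_O(-3,-2),H_2(-2)\}=2$. If $x\le0$, both terms of the maximum are active, so $h_x$ and $h_y$ are at most $\max\{F_O(1,-2),H_2(-2)\}=-2$. In all cases, $h_x+h_y\le-2$.

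Suppose that it touches $U_2$ from below. We check that $h_x+h_y\ge0$, assuming by symmetry that $x\ge y$.

- If $y>0$, the slopes are $(s,-s)$ with $|s|\le3$, and $h_x+h_y=0$.
- If $x>0\ge y$, then $h_x=H_1(3)=0$ and $h_y\ge2$.
- If $x=y=0$, the slopes along the first edge are at most $(s,-s)$ for some $|s|\le3$. Thus $h_x+h_y\ge F_O(s,2)+F_O(-s,2)=0$.
- If $x\le0$ and $y<0$, then $h_x\ge-2$ and $h_y=2$.

It remains to cut off near the outer vertices. Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,1/4]$ and larger than $2T+1$ on $[1/2,\infty)$. Put $\Xi:=\sum_{j=1,2}\chi(|x_j|+4(T-t))$ and

$$u:=\frac1N\max\{U_1(x_1,x_2)+2(T-t)-\Xi,\ 0\},\qquad v:=\frac1N\min\{U_2(x_1,x_2)+\Xi,\ 1\}.$$

The function $h$ is $4$-Lipschitz in the slopes, for the maximum norm, so the time derivative of $\Xi$ compensates its spatial derivatives. Since $h(\cdot,0)=0$, constants are solutions and the variables $x_3,\dots,x_N$ contribute terms of the right sign. Hence $u$ is a subsolution and $v$ is a supersolution.

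As $U_1\le\min\{U_2,1\}$ and $U_2\ge0$, we have $u\le v$ at time $T$. However, $u=2(T-t)/N>0=v$ when $x_1=x_2=0$ and $0<T-t<1/16$. ∎

**5.3. Minimality of the value function.** We return to (1.1). On each edge $e$, let $U_e$ be a compact control set, and let $f_e,l_e:e\times\mathscr P(\mathcal N)\times U_e\to\mathbb R$ be continuous. Assume the controllability condition $\min_{U_e}f_e<0<\max_{U_e}f_e$ at every $(x,\mu)$, and define

$$H_e(x,p,\mu):=\max_{U_e}\,(-f_e\,p-l_e),\qquad L_e(x,w,\mu):=\sup_p\,\big(-pw-H_e(x,p,\mu)\big).$$

Thus $L_e$ is the relaxed cost of the velocity $w$. At each vertex, let $l_O(\mu)\le\min_{e\ni O}L_e(O,0,\mu)$ be a continuous waiting cost.

In (1.1), the infimum runs over random absolutely continuous curves in $\mathcal N$, with $L=L_e$ on the open edge $e$ and $L(O,0,\mu)=l_O(\mu)$. This defines the cost, since the velocity vanishes at almost every time spent at a vertex. We take the flux-limited junction functions with $A=-l_O$. Hypothesis 1.1 then holds with $\gamma=1$.

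**Theorem 5.3.** *In this setting, let $\mathfrak J:\mathscr P(\mathcal N)\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Then $V$ is the smallest supersolution $v$ of (1.2) with $v(T,\cdot)\ge\mathfrak J$. If $\mathfrak J$ is real-valued and continuous, then $V$ is the unique solution with terminal value $\mathfrak J$.*

*Proof.* **Step 1: $V$ is a supersolution.** Here $h^*(O,p)=\max\{A,H_1(p_1),\dots,H_n(p_n)\}$, whose minimum is $A$. Along curves, $L$ therefore agrees a.e. with $\sup_P\{-P\cdot w-h^*(x,P,\mu)\}$. This function is lower semicontinuous, convex in $w$ and bounded below, and it is finite only for $w$ in a fixed bounded set.

Curves of finite cost are thus equi-Lipschitz. By [21], the integral of such an integrand is lower semicontinuous under uniform convergence of $(x,\mu)$ and weak convergence of the velocities. By Skorokhod's representation and Fatou's lemma, the total cost is lower semicontinuous in the initial time and in the law of the curve. So the infimum in (1.1) is attained, and $V$ is lower semicontinuous.

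Let $(\beta,Y,Q)$ be a subjet of $V$ at $(t,\mu)$. On an extension of the probability space, take an optimal curve with $X_t=Y$. Then $V(t,\mu)\ge\mathbb E\int_t^{t+s}L+V(t+s,[X_{t+s}])$. Write $|X_{t+s}-Y|^2$ as the integral of $2(X_r-Y)\cdot\dot X_r$, and use the subjet inequality. We obtain

$$0\ge\beta s-Cs^2-\mathbb E\int_t^{t+s}h^*\big(X_r,\,Q-2C(X_r-Y),\,[X_r]\big)\,dr.$$

Dividing by $s$ and letting $s\searrow0$ gives $\mathbb E\,h^*(Y,Q,\mu)\ge\beta$. By Lemma 4.2, $V$ is a supersolution.

**Step 2: continuous terminal costs.** Let $v$ be the solution of Theorem 5.1. By Theorem 4.4, $V\ge v$. Let $V_N(t,\mathbf x)$ be the infimum in (1.1) over uniform distributions on $N$ curves issued from $x_1,\dots,x_N$. Then $V(t,\mu_{\mathbf x})\le V_N(t,\mathbf x)$.

The function $V_N$ is continuous. Indeed, every particle can move at any small speed at bounded cost. One can therefore reach a nearby configuration and then follow its optimal trajectory with a small shift in time, truncating it or waiting at the end.

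The computation of Step 1 shows that $V_N$ is a supersolution of (5.1). For the subsolution inequality, let each particle either wait at its vertex or move with a constant velocity interior to the domain of $L_e$, where $L_e$ is continuous. Optimizing over these choices gives $h$, since $H_i^-(p)=\sup_{w>0}(-pw-L_i(w))$ in outgoing coordinates.

Theorem 5.1 now gives $V_N\to v$. As $V$ is lower semicontinuous, $V\le v$.

**Step 3: general terminal costs.** We argue by monotone approximation, as in [7]. Let $\mathfrak J_k\nearrow\mathfrak J$ be continuous, with value functions $V^k$. By Step 2 and Theorem 4.4, every supersolution with $v(T,\cdot)\ge\mathfrak J$ satisfies $v\ge V^k$. The corresponding costs form an increasing sequence of lower semicontinuous functions on a compact set of laws. Their minima therefore converge to the minimum of their limit. Hence $V^k\nearrow V$, and $v\ge V$. ∎
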